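# The Price of Tail-Risk Ambiguity: Sharp Mesh-Free Regret Bounds for Expected Shortfall Portfolios

Claude

*Autonomous unpublished manuscript*

## Highlights

- An audit whose size depends only on the number of engines replaces a mesh of the feasible set.
- Regret is bounded by the misspecification of the best engine mix, with coefficient one, plus a term free of the number of assets.
- That term contains an unavoidable logarithm, whose exact constant is determined.
- Small regret can be attained without dependence on the number of assets, but cannot be certified without it.

## Abstract

We consider minimizing Expected Shortfall at tail probability $p$ over $n$ assets with returns bounded by $\bar R$, given $M$ risk engines and $T$ validation returns. The regret bound of Fan (2026) for this problem contains a mesh term. On the simplex it is at least of order $\bar R\min\{1,\sqrt{n/T}/p\}$ for every audit design. We construct a rule whose regret is at most $\delta^*$, the unknown discrepancy of the best engine mix, plus a statistical term that does not involve $n$. Matching lower bounds give the minimax regret up to absolute constants for all $n$ and $M$. They also give its exact second-order term. If $N=pT$, the confidence level is fixed, $\delta\le\bar R/4$, and $M\ll N\delta^2/\bar R^2\ll\log n$, then the minimax regret under discrepancy $\delta$ is

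$$\delta+(1+o(1))\,\bar R\sqrt{\frac{M-1}{2N}\log\frac{N\delta^2}{(M-1)\bar R^2}}.$$

The rule attains this value without knowing $\delta$. It also reports a regret certificate of order $\bar R\sqrt{\log n/N}$, and no uniformly valid certificate has smaller order, even when the engines are exact.

*Keywords:* Expected Shortfall, minimax regret, misspecification, oracle inequality, portfolio optimization

## 1. Introduction

A desk that maintains several tail-risk engines hopes that some mix of them ranks portfolios almost correctly. If so, validation data are needed only to locate that mix, and the amount required should depend on the number of engines rather than the number of assets. This paper determines how far that reasoning is correct.

Our starting point is Fan (2026). That paper audits engine mixes on $J$ fixed portfolios at tolerance $\delta$ and minimizes a hybrid regret objective built from the mixes that pass. Its main result (Theorem 3.3 and Corollary 3.4 there) holds with probability $1-\beta$ and applies when some mix passes. It bounds true Expected Shortfall (ES) regret by $\widehat V_\lambda+\xi+\Gamma_T\le2\Gamma_T+\xi$, where

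$$\Gamma_T=\delta+4e_T+4\bar Rh,\qquad e_T=\frac{2\bar R}{p}\sqrt{\frac{\log(2J/\beta)}{2T}}.\tag{1.1}$$

Here $h$ is the $\ell_1$ covering radius of the audit portfolios, $\widehat V_\lambda$ is the optimal hybrid value, and $\xi$ is the optimization error. Three issues bear on the sharpness of this bound.

*Coverage.* Making $h$ small requires exponentially many audits in $n$. The number of assets then reappears in $e_T$ through $\log J$.

*Tail sample size.* For one bounded loss, the ES estimation error has order $(pT)^{-1/2}$ rather than $p^{-1}T^{-1/2}$ (Brown, 2007; Wang and Gao, 2010). The same scaling holds for Euclidean convex learning (Levy et al., 2020) and for finite classes (Mansouri, 2026). These results, and those of Lee et al. (2020) and Mulumudi et al. (2026), pay for the complexity of the decision set. They make no use of an engine library.

*Misspecification.* With bandit feedback, a $d$-dimensional model with uniform error $\delta$ can force regret of order $\sqrt d\,\delta$, up to logarithms, at any polynomial budget (Du et al., 2020; Lattimore et al., 2020). Maran and Szepesvári (2026) reduce this amplification for structured kernels. Here one return vector reveals the loss of every portfolio, so coefficient one is possible. The question is what it costs statistically.

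### 1.1. Contributions

1. *A mesh-free oracle inequality.* Under the sampling and boundedness assumptions of Fan (2026), Theorem 3.1 gives regret $\delta^*$ plus a term free of $n$. For a correct library, that term has order $\bar R\sqrt{(M+\log(1/\beta))/(pT)}$.
2. *The exact second-order term.* Theorem 4.1 and Corollary 4.2 show that both the coefficient of $\delta^*$ and the constant in the next term are optimal. In particular, no rule guarantees $\delta^*+C(M,p,\beta)\bar R/\sqrt T$ uniformly in $n$.
3. *The rate for every number of assets.* Theorem 4.3 determines the minimax regret up to absolute constants.
4. *A computable certificate.* The rule reports a bound that is valid however poor the engines are. Proposition 4.1 shows that its dependence on $n$ is necessary.

### 1.2. Positioning

Table I compares the guarantees. Its third row is the strongest bound free of $n$ that we know how to deduce directly from earlier work. It comes from gridding the mixes, optimizing each one, and applying the finite-class bound of Mansouri (2026).

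**Table I.** Regret bounds for $\bar R=1$, fixed $\beta$, $d=M-1\le N=pT$, and exact optimization.

| Approach | Regret bound | Free of $n$ |
|---|---|---|
| Fan (2026) | $2\Gamma_T$, where $\Gamma_T\ge\delta+\min\{1,4\sqrt{n/(pN)}\}$ on the simplex | no |
| Rademacher bound (Lee et al., 2020) | $O(\sqrt{\log n/(pN)})$ | no |
| Global grid and finite-class bound | $\delta^*+O(\sqrt{d\log(eN/d)/N})$ | yes |
| This paper, with matching lower bounds | $\delta^*+\sqrt{(d/N)\log(1+\delta^*\sqrt{N/d})}$, plus the remainder in (3.3) | yes |

*Core neighbor.* The model, the shift-invariant discrepancy, and the regret-transfer lemma are due to Fan (2026). We change the audit and the portfolio rule. Relative to the global grid, the logarithm now vanishes for accurate libraries, and where it remains it is proved necessary, with its constant. ES model averaging (Wu et al., 2026) also combines misspecified models, but targets forecast risk rather than portfolio regret.

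*Borrowed tools.* Our audit is a minimum-distance estimator in the spirit of Yatracos (1985), followed by localization as in Le Cam (1973). Lemma 2.3 is a functional version of the polytope approximation bounds of Dudley (1974), Bronshtein and Ivanov (1975), and Naszódi et al. (2020). Its proof uses the map of Minty (1962).

The online routine combines exponential weights, quantile tracking (Gibbs and Candès, 2021; Angelopoulos et al., 2023), and online-to-batch conversion (Cesa-Bianchi et al., 2004). Online updates of the ES threshold appear in Soma and Yoshida (2020) and Chen et al. (2026). The certificate follows the optimality-gap approach of Mak et al. (1999) and Lan et al. (2012). Placing a mean-loss problem inside a rare event is a known lower-bound device (Levy et al., 2020; Mansouri, 2026). Our contribution is the localized rule and the sharp engine-dependent upper and lower bounds.

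## 2. Problem setting and the localized rule

### 2.1. Feasible set, loss, and engines

Let $\mathcal X$ be a nonempty polytope in the probability simplex $\Delta_n$. The loss is $L(x,R)=-x^\top R$ and the tail probability is $p\in(0,1)$. Under the deployment law $P_0$,

$$f_0(x)=\min_{\nu\in\mathbb R}\Big\{\nu+\frac1p\,\mathbb E\,[L(x,R)-\nu]_+\Big\},\qquad r_0(x)=f_0(x)-f_0(x^*),\tag{2.1}$$

where $x^*$ minimizes $f_0$ on $\mathcal X$. The function $f_0$ is convex, and any $(1-p)$-quantile of the loss attains the minimum over $\nu$ (Rockafellar and Uryasev, 2002).

The engines $f_1,\dots,f_M$, with $M\ge2$, are defined by the same formula under finite scenario laws fitted on training data. All probabilities are conditional on those data. For $z\in\mathbb R^M$ write $f_z=\sum_mz_mf_m$. For $q\in\Delta_M$ write $r_q=f_q-\min_{\mathcal X}f_q$.

**Assumption 2.1.** *The validation returns $R_1,\dots,R_T$ are i.i.d. from $P_0$. These returns and all engine scenarios have $\ell_\infty$ norm at most $\bar R$.*

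Let $\operatorname{osc}_S(g)=\max_Sg-\min_Sg$. The discrepancy of the library is

$$\delta^*=\min_{q\in\Delta_M}\operatorname{osc}_{\mathcal X}(f_q-f_0).$$

Put $d=M-1$, $N=pT$, and $u=\log(1/\beta)$. Throughout, $0<\beta\le1/16$ and $N\ge u$. Define

$$\varepsilon=\bar R\sqrt{\frac{d+u}{N}},\qquad\Lambda(\delta)=\log\Big(1+\frac\delta\varepsilon\Big),\qquad\Phi(\delta)=\bar R\sqrt{\frac{d\,\Lambda(\delta)}{N}}.\tag{2.2}$$

ES is positively homogeneous, so **all constructions, lemmas, and proofs use units in which $\bar R=1$**. Then $f_0$ and the engines take values in $[-1,1]$, and $r_0\le2$. The symbols $c,C,c_0,c_1$ denote positive absolute constants. Ties are broken in a fixed order.

**Lemma 2.1 (Regret transfer; Fan, 2026).** *For $x\in\mathcal X$ and $q\in\Delta_M$, $r_0(x)\le r_q(x)+\operatorname{osc}_{\mathcal X}(f_q-f_0)$.*

*Proof.* We have $f_0(x)-f_0(x^*)\le f_q(x)-f_q(x^*)+\operatorname{osc}_{\mathcal X}(f_q-f_0)$ and $f_q(x)-f_q(x^*)\le r_q(x)$. ∎

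### 2.2. A norming audit

Sections 2.2 and 2.3 are used only when $\varepsilon\le1$. Let $\mathcal G$ be the set of mixes whose coordinates are multiples of $1/\lceil M/\varepsilon\rceil$. Rounding moves any mix to $\mathcal G$ by at most $\varepsilon$ in $\ell_1$. Hence some $q^*\in\mathcal G$ satisfies

$$\operatorname{osc}_{\mathcal X}(f_{q^*}-f_0)\le\delta^*+2\varepsilon.\tag{2.3}$$

For each $q\in\mathcal G$ fix $x_q\in\arg\min_{\mathcal X}f_q$, and let $\mathcal F=\{x_q:q\in\mathcal G\}$. On $\{z\in\mathbb R^M:\sum_mz_m=0\}$ define the seminorm

$$\|z\|=\operatorname{osc}_{\mathcal F}(f_z).$$

The quotient by its kernel is a normed space $E$ of dimension at most $d$.

**Lemma 2.2 (Norming audit).** *There is a set $\mathcal B\subseteq\mathcal F$, independent of the validation sample, such that $|\mathcal B|\le2\cdot5^d$ and $\|z\|\le2\operatorname{osc}_{\mathcal B}(f_z)$ for all $z$.*

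*Proof.* For $x,y\in\mathcal F$, the functional $\varphi_{x,y}(z)=f_z(x)-f_z(y)$ lies in the unit ball of $E^*$. Choose a maximal family of these functionals with pairwise dual distances greater than $1/2$. The balls of radius $1/4$ around them are disjoint and lie in the ball of radius $5/4$. Comparing volumes shows that the family has at most $5^d$ members. Let $\mathcal B$ contain the two portfolios defining each member.

Given $z$, choose $x,y$ with $\|z\|=\varphi_{x,y}(z)$. Some member of the family is within $1/2$ of $\varphi_{x,y}$. Therefore $\|z\|\le\operatorname{osc}_{\mathcal B}(f_z)+\|z\|/2$. ∎

### 2.3. Thinning the candidates

Two mixes are interchangeable for our purpose if each nearly accepts the other's optimizer. For $q,q'\in\mathcal G$ set

$$D(q,q')=r_q(x_{q'})+r_{q'}(x_q)=f_{q-q'}(x_{q'})-f_{q-q'}(x_q).\tag{2.4}$$

A *thinning* of $\mathcal S\subseteq\mathcal G$ is a maximal subset whose distinct elements satisfy $D>\varepsilon$. By maximality, every $q\in\mathcal S$ has a $q'$ in the thinning with $r_q(x_{q'})\le D(q,q')\le\varepsilon$.

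**Lemma 2.3 (Size of a thinning).** *If $q_0\in\mathcal G$ and $\rho\ge\varepsilon$, every thinning of $\{q\in\mathcal G:\|q-q_0\|\le\rho\}$ has at most $(c_1\rho/\varepsilon)^{d/2}$ elements.*

The proof is in Appendix A.1. An ordinary net would give the exponent $d$ and lose a factor $\sqrt2$ in the second-order term.

### 2.4. The tail pass

The following routine mixes candidate portfolios. It changes their weights only when the loss exceeds a running threshold.

**Definition 2.1 (Tail pass).** The inputs are points $y_1,\dots,y_K\in\Delta_n$, a nonempty closed convex set $\mathcal W\subseteq\Delta_K$ with $\mathcal Y=\{\sum_iw_iy_i:w\in\mathcal W\}\subseteq\mathcal X$, and $T'$ returns with $N'=pT'\ge1$. Set

$$\gamma=\frac1{\sqrt{N'}},\qquad\kappa=\frac{\sqrt{2\log K}}{1+\sqrt{N'}},\qquad\psi(w)=\sum_iw_i\log(Kw_i),\qquad\nu_1=0.$$

Write $\ell_t=(L(y_i,R_t))_{i\le K}$. For $t=1,\dots,T'$ compute

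$$w_t=\arg\min_{w\in\mathcal W}\Big\{\kappa\sum_{s<t}I_s\langle w,\ell_s\rangle+\psi(w)\Big\},\qquad x_t=\sum_iw_{t,i}y_i,$$

$$I_t=\mathbf 1\{L(x_t,R_t)>\nu_t\},\qquad\nu_{t+1}=\nu_t+\gamma(I_t-p).$$

The outputs are

$$\bar x=\frac1{T'}\sum_tx_t,\qquad W=\frac1{N'}\sum_t\big(p\nu_t+[L(x_t,R_t)-\nu_t]_+\big).$$

### 2.5. Localized portfolio rule

Let $\widehat f$ denote empirical ES on the whole validation sample.

**Definition 2.2 (Localized rule).** *Stage $0$* runs a tail pass on all $T$ returns, with the unit vectors as the $y_i$ and $\mathcal W=\mathcal X$. Put $N_0=N$.

If $\varepsilon\le1$, also run *stages* $k=1,\dots,\lfloor\log_2T\rfloor$. With $T_k=\lfloor2^{-k}T\rfloor$ and $N_k=p(T-T_k)$, stage $k$ has three steps.

1. *Audit.* Let $\widehat f^{(k)}$ be empirical ES on the first $T_k$ returns. Choose $\widehat q_k\in\arg\min_{q\in\mathcal G}\operatorname{osc}_{\mathcal B}(f_q-\widehat f^{(k)})$.
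2. *Thin.* Take a thinning $\mathcal P_k$ of $\{q\in\mathcal G:\|q-\widehat q_k\|\le2^{k+8}\varepsilon\}$.
3. *Mix.* Run a tail pass on the remaining returns, with candidates $(x_q)_{q\in\mathcal P_k}$ and $\mathcal W$ the full simplex.

Let $(\bar x_k,W_k)$ be the output of stage $k$, and define

$$v_k=\log\frac{4(k+1)(k+2)}\beta,\qquad U_k=W_k+14\sqrt{v_k/N_k},\qquad\widehat k\in\arg\min_kU_k.$$

The rule returns the portfolio and certificate

$$\widehat x=\bar x_{\widehat k},\qquad\widehat\Gamma=U_{\widehat k}-\min_{\mathcal X}\widehat f+4\sqrt{v_0/N}.$$

No tolerance has to be supplied. Stage $k$ is designed for discrepancies of order $2^k\varepsilon$.

## 3. Certificates and computation

We first record what one tail pass delivers. We then prove the main bound and compare it with (1.1).

### 3.1. Oracle inequality and certificate

**Lemma 3.1 (Tail pass).** *Run a tail pass with fixed inputs on $T'$ i.i.d. returns from $P_0$. Let $\widehat f'$ be empirical ES on those returns, and let $v\ge1$.*

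*(a) On every sample, $W\le\min_{\mathcal Y}\widehat f'+(\sqrt{2\log K}+7)/\sqrt{N'}$.*

*(b) With probability at least $1-e^{-v}$, $f_0(\bar x)\le W+14\sqrt{v/N'}$.*

*(c) For fixed $x\in\mathcal X$, with probability at least $1-e^{-v}$, $\widehat f'(x)\le f_0(x)+4\sqrt{v/N'}$.*

The proof is in Appendix A.2. Taking $K=1$ recovers the familiar pointwise bound

$$\mathbb P\Big(|\widehat f'(x)-f_0(x)|>21\sqrt{v/N'}\Big)\le2e^{-v}.\tag{3.1}$$

This also holds when $0<N'<1$, because the error never exceeds $2$.

**Theorem 3.1 (Mesh-free regret bound).** *Under Assumption 2.1, the certificate of the localized rule always satisfies*

$$\widehat\Gamma\le\bar R\,\frac{\sqrt{2\log n}+29\sqrt u}{\sqrt N}.\tag{3.2}$$

*With probability at least $1-\beta$, both $r_0(\widehat x)\le\widehat\Gamma$ and*

$$r_0(\widehat x)\le\delta^*+\Phi(\delta^*)+C\varepsilon+C\bar R\sqrt{\frac{\log(1+\Lambda(\delta^*))}{N}}.\tag{3.3}$$

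*Proof.* *Step 1 (certificate).* Lemma 3.1(a) for stage $0$, together with $U_{\widehat k}\le U_0$, gives

$$\widehat\Gamma\le\big(\sqrt{2\log n}+7+18\sqrt{v_0}\big)/\sqrt N.$$

Since $u\ge\log16$, we have $v_0\le7u/4$, and (3.2) follows.

Apply Lemma 3.1(b) to every stage, conditionally on the returns used in its audit. Since $\sum_{k\ge0}e^{-v_k}=\beta/4$,

$$f_0(\bar x_k)\le U_k\quad\text{for all stages }k\tag{3.4}$$

with probability at least $1-\beta/4$. By Lemma 3.1(c), with probability at least $1-\beta/8$,

$$\min_{\mathcal X}\widehat f\le\widehat f(x^*)\le f_0(x^*)+4\sqrt{v_0/N}.$$

On these two events, $r_0(\widehat x)\le\widehat\Gamma$.

*Step 2 (the relevant stage).* If $\varepsilon>1$ or $\delta^*>2$, then (3.3) follows from $r_0\le2$. Otherwise let $k\ge1$ be the smallest integer with $2^{k+1}\varepsilon\ge\delta^*$. This stage is run, because

$$2^{\lfloor\log_2T\rfloor+1}\varepsilon>N\varepsilon\ge d+u>2.$$

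Write $\Lambda=\Lambda(\delta^*)$. Minimality of $k$ gives $2^k\le\max\{2,\delta^*/\varepsilon\}\le2e^\Lambda$.

*Step 3 (localization).* Apply (3.1) to each point of $\mathcal B$, with $v=u+\log(16\cdot5^d)\le2(d+u)$. Since $pT_k\ge2^{-k-1}N$, with probability at least $1-\beta/4$,

$$\max_{\mathcal B}|\widehat f^{(k)}-f_0|\le42\cdot2^{k/2}\varepsilon.$$

On this event, (2.3) yields

$$\operatorname{osc}_{\mathcal B}(f_{q^*}-\widehat f^{(k)})\le\delta^*+2\varepsilon+84\cdot2^{k/2}\varepsilon\le2^{k+6}\varepsilon.$$

The minimizer $\widehat q_k$ obeys the same bound. The triangle inequality and Lemma 2.2 then give $\|q^*-\widehat q_k\|\le2^{k+8}\varepsilon$. Hence some $q'\in\mathcal P_k$ has $r_{q^*}(x_{q'})\le\varepsilon$.

Let $y$ be the stage-$k$ candidate with the smallest value of $f_0$. By Lemma 2.1 and (2.3),

$$r_0(y)\le r_0(x_{q'})\le\delta^*+3\varepsilon.$$

*Step 4 (mixing).* The portfolio $y$ depends only on the first $T_k$ returns. Lemma 3.1(c) therefore applies to it on the remaining returns, with $v=v_0$ and failure probability $\beta/8$. Let $K=|\mathcal P_k|$. By (3.4), the choice of $\widehat k$, and Lemma 3.1(a),

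$$r_0(\widehat x)\le U_k-f_0(x^*)\le\delta^*+3\varepsilon+\frac{\sqrt{2\log K}+7+4\sqrt{v_0}+14\sqrt{v_k}}{\sqrt{N_k}}.$$

Lemma 2.3 gives

$$2\log K\le d\log(c_12^{k+8})\le d\big(\Lambda+\log(512c_1)\big).$$

Also $N_k\ge(1-2^{-k})N$, so $N_k^{-1/2}\le(1+2^{-k})N^{-1/2}$. The sequence $2^{-k}\sqrt{\log(c_12^{k+8})}$ is bounded, and so

$$\sqrt{2\log K/N_k}\le\sqrt{d\Lambda/N}+C\sqrt{d/N}.$$

Finally, $k\le1+\Lambda/\log2$ gives $v_k\le C(u+\log(1+\Lambda))$. This proves (3.3). The four failure probabilities sum to $3\beta/4$. ∎

The audit loses a constant factor in locating $q^*$. That factor affects only the radius of the candidate set, so it enters the regret inside a logarithm and never multiplies $\delta^*$.

**Remark 3.1 (Known tolerance).** Suppose a bound $\delta\ge\delta^*$ is known. Choose $k$ from $\delta$ as in Step 2 and return $\bar x_k$. Lemma 3.1(b) is then needed only once, with $v=v_0$. The same proof gives regret at most $\delta+\Phi(\delta)+C\varepsilon$ with probability at least $1-\beta$.

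### 3.2. Comparison with the mesh certificate

The rule of Fan (2026) forms a set $\widehat{\mathcal Q}_\delta$ of admissible mixes and selects $q^{\rm vpw}\in\widehat{\mathcal Q}_\delta$. For $\lambda\in[0,1]$, it returns a $\xi$-minimizer $\widehat x_\lambda$ of

$$H_\lambda=(1-\lambda)r_{q^{\rm vpw}}+\lambda\sup_{q\in\widehat{\mathcal Q}_\delta}r_q.$$

Theorem 3.1 of that paper states that, with probability at least $1-\beta$, every $q\in\widehat{\mathcal Q}_\delta$ satisfies $\operatorname{osc}_{\mathcal X}(f_q-f_0)\le\Gamma_T$. The next result shows that the factor two in its regret bound can be removed by analysis alone, while $\Gamma_T$ itself is necessarily large.

**Proposition 3.1 (Limits of the mesh certificate).**

*(i) On that event, if $\widehat{\mathcal Q}_\delta\ne\emptyset$, then $\delta^*\le\Gamma_T$ and $r_0(\widehat x_\lambda)\le\Gamma_T+\xi$.*

*(ii) If $\mathcal X=\Delta_n$ with $n\ge2$, every audit library has $\Gamma_T\ge\delta+\bar R\min\{1,4\sqrt{n/(pN)}\}$.*

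*Proof.* (i) The first claim is immediate. Every admissible $q$ satisfies $r_q(x)\ge r_q(x^*)+r_0(x)-\Gamma_T$. Taking suprema and convex combinations gives $H_\lambda(x)\ge H_\lambda(x^*)+r_0(x)-\Gamma_T$. Now use $H_\lambda(\widehat x_\lambda)\le H_\lambda(x^*)+\xi$.

(ii) If $h\ge1/4$, the mesh term suffices. Otherwise delete the last coordinate. The simplex becomes a set of volume $1/(n-1)!$, covered by $J$ cross-polytopes of volume $(2h)^{n-1}/(n-1)!$. Thus $J\ge2^{n-1}$, and

$$4e_T\ge\frac8p\sqrt{\frac{n\log2}{2T}}\ge4\sqrt{\frac{n}{pN}}.\qquad∎$$

On the simplex, the certificate (3.2) therefore replaces $n/p$ by $\log n$ and has no tolerance term. The bound (3.3) removes $n$ altogether. It is an oracle inequality, because $\delta^*$ is measured on all of $\mathcal X$ and is not observed.

### 3.3. Computation

The portfolios $x_q$ require $|\mathcal G|\le(4e/\varepsilon)^d$ scenario linear programs, all solved before validation. The audit set and the thinnings can be built greedily. Each dual distance in Lemma 2.2 is a linear program in $d$ variables.

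Stages $k\ge1$ use explicit exponential weights. Stage $0$ uses an entropy projection onto $\mathcal X$, which is explicit when $\mathcal X=\Delta_n$. The certificate needs one further linear program. For fixed $M$, the number and size of these programs are polynomial in $T$ and the input size. The cost is exponential in $M$.

## 4. Lower bounds

In this section $\mathcal X=\Delta_n$ with $n\ge2$. Define the minimax regret $\mathfrak R(\delta)$ as the infimum of all $r$ with the following property. For every library of $M$ engines, some rule satisfies $\mathbb P(r_0(\widehat x)>r)\le\beta$ under every $P_0$ that obeys Assumption 2.1 and has $\delta^*\le\delta$.

The rule may be randomized and may know both the library and $\delta$. Duplicating an asset shows that $\mathfrak R(\delta)$ is nondecreasing in $n$.

### 4.1. Crash laws and a hidden asset

Let $A$ be a finite set of assets, and let $Q$ be a law on $[-1,1]^A$ with mean $\mu$. Under the associated *crash law*, the vector of asset losses is drawn from $Q$ with probability $p$ and equals $-\mathbf 1$ otherwise. The value $-1$ is a $(1-p)$-quantile of every portfolio loss, so ES equals $\langle x,\mu\rangle$. In particular, every $g\in[-1,1]^A$ defines a valid two-scenario engine $x\mapsto\langle x,g\rangle$.

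We reveal the crash indicators to the rule, which can only help it. Suppose that laws $Q_\theta$ satisfy $\chi^2(Q_\theta\|Q_\circ)\le\chi$, and let $\mathbb P_\theta,\mathbb P_\circ$ be the corresponding sample laws. Each sample likelihood ratio has second moment at most $(1+p\chi)^T\le e^{N\chi}$ under $\mathbb P_\circ$. By Cauchy–Schwarz, any events $\mathcal E_\theta$ satisfy

$$\operatorname{avg}_\theta\mathbb P_\theta(\mathcal E_\theta)\le\big(e^{N\chi}\operatorname{avg}_\theta\mathbb P_\circ(\mathcal E_\theta)\big)^{1/2}.\tag{4.1}$$

If there are $K$ alternatives and their likelihood ratios are uncorrelated under $\mathbb P_\circ$, then also

$$\operatorname{TV}\big(\operatorname{avg}_\theta\mathbb P_\theta,\ \mathbb P_\circ\big)\le\tfrac12\big(e^{N\chi}/K\big)^{1/2}.\tag{4.2}$$

**Definition 4.1 (Hard family).** Fix $\delta\ge0$ and $s>0$. An *$s$-hard family* on $A$ consists of engines $g_1,\dots,g_M\in[-1,1]^A$ and finitely many laws $Q_\theta$ on $\{-1,1\}^A$, with means $\mu_\theta\in[-\frac14,\frac14]^A$, such that:

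- **(H1)** For each $\theta$ there are a mix $q$ and a minimizer $a_\theta$ of $\mu_\theta$ such that $\mu_\theta-g_q$ has oscillation at most $\delta$ and is largest at $a_\theta$. Here $g_q=\sum_mq_mg_m$.
- **(H2)** Every randomized rule has regret at least $s$ with probability at least $2\beta$ under some $\mathbb P_\theta$.

Such a family gives $\mathfrak R(\delta)\ge s$ whenever $n\ge|A|$. The last condition in (H1) leaves room to hide an asset that beats $a_\theta$ by $\delta$ without exceeding the tolerance. As a result, the model error and the statistical error add.

**Lemma 4.1 (Hidden asset).** *Suppose that an $s$-hard family on $A$ exists, that $\delta\le1/4$, and that $0<\eta\le1/4$. Let*

$$n_0=\Big\lceil4\beta^{-2}e^{8N\delta^2/\eta}\Big(1+\frac{\delta}{\eta s}\Big)\Big\rceil.$$

*If $n\ge|A|n_0$, then $\mathfrak R(\delta)\ge\delta+(1-2\eta)s$.*

*Proof.* *Step 1 (construction).* Use the assets $(a,j)\in A\times[n_0]$. Engine $m$ assigns the value $(1-\eta)g_m(a)$ to asset $(a,j)$.

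Under $Q'_\theta$, first draw $Z\sim Q_\theta$. Then let the asset losses be independent signs, where asset $(a,j)$ has conditional mean $(1-\eta)Z_a$. The law $Q'_{\theta,j}$ differs in one respect: when $Z_{a_\theta}=1$, the conditional mean of asset $(a_\theta,j)$ is lowered by

$$\sigma=\frac{2\delta}{1+\mu_\theta(a_\theta)}\le\frac{8\delta}3\le\frac23.$$

This lowers the mean of that asset by exactly $\delta$.

Consider the crash law of $Q'_{\theta,j}$ and the mix from (H1). After subtraction of a common constant, true ES minus engine ES lies in $[-(1-\eta)\delta,0]$ on the unmodified assets and equals $-\delta$ on the modified asset. Both functions are linear, so $\delta^*\le\delta$. With $w_a=\sum_ix_{a,i}$, the regret is

$$r_0(x)=(1-\eta)\big(\langle w,\mu_\theta\rangle-\mu_\theta(a_\theta)\big)+\delta-\delta x_{a_\theta,j}.\tag{4.3}$$

*Step 2 (reduction).* Fix a rule $\widehat x$, with group weights $\widehat w$. A sample from $\mathbb P'_\theta$ can be simulated from a sample from $\mathbb P_\theta$ without knowing $\theta$. By (H2), there is a $\theta$ for which the event

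$$\mathcal E=\{\langle\widehat w,\mu_\theta\rangle-\mu_\theta(a_\theta)\ge s\}$$

has $\mathbb P'_\theta(\mathcal E)\ge2\beta$. Fix this $\theta$.

*Step 3 (the modified asset cannot be found).* Enlarge the sample space to record the vectors $Z$. For signs with means $m_1$ and $m_0$, the $\chi^2$ divergence is $(m_1-m_0)^2/(1-m_0^2)$. Hence

$$\chi^2(Q'_{\theta,j}\|Q'_\theta)\le\sigma^2/\eta\le8\delta^2/\eta.$$

Given the crash indicators and the vectors $Z$, the $n_0$ likelihood ratios are independent with mean one. They are therefore uncorrelated, and (4.2) gives

$$\operatorname{avg}_j\mathbb P'_{\theta,j}(\mathcal E)\ge2\beta-\beta/4.$$

Let $\mathcal E_j=\{\delta\widehat x_{a_\theta,j}>\eta s\}$. At most $\delta/(\eta s)$ of these events can occur together, so (4.1) gives $\operatorname{avg}_j\mathbb P'_{\theta,j}(\mathcal E_j)\le\beta/2$. Thus $\mathbb P'_{\theta,j}(\mathcal E\setminus\mathcal E_j)>\beta$ for some $j$. On that event, (4.3) is at least $\delta+(1-2\eta)s$. ∎

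### 4.2. Two hard families

**Lemma 4.2 (Cube).** *Let $\delta\ge0$. For each integer $1\le d'\le\min\{d,N\}$ there is a $\frac18\sqrt{d'/N}$-hard family on $2^{d'}$ assets. There is also a $\frac14\sqrt{u/N}$-hard family on two assets.*

*Proof.* Let $a$ and $\theta$ range over $\{-1,1\}^{d'}$, and let $0<\tau\le1/4$. Under $Q_\theta$, draw $i$ uniformly from $[d']$, draw a sign $\zeta$ with mean $\tau\theta_i$, and set $Z_a=-a_i\zeta$. Then $\mu_\theta(a)=-\tau\langle a,\theta\rangle/d'$.

Take $g_m(a)=\tau\sum_ia_i/d'$ for $m>d'$, and $g_i(a)=g_M(a)-2\tau a_i$ for $i\le d'$. Give engine $i\le d'$ the weight $(1+\theta_i)/(2d')$, and put the remaining weight on engine $M$. This mix has $g_q=\mu_\theta$, so (H1) holds.

Write $\bar a=\sum_a\widehat x_aa\in[-1,1]^{d'}$. The regret is $\tau(1-\langle\bar a,\theta\rangle/d')$.

For the first family, take $\tau=\frac14\sqrt{d'/N}$. Let $Q_\circ$ be the law with $\tau=0$, so that $\chi=\tau^2$. By symmetry and Hoeffding's inequality, for fixed $\bar a$ the fraction of $\theta$ with $\langle\bar a,\theta\rangle>d'/2$ is at most

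$$\min\{1/2,e^{-d'/8}\}\le2^{-1/2}e^{-d'/16}.$$

By (4.1), the average probability of regret below $\tau/2$ is at most $2^{-1/4}<7/8$. Since $2\beta\le1/8$, (H2) follows.

For the second family, take $d'=1$ and $\tau=\frac14\sqrt{u/N}$. The two sample laws have Kullback–Leibler divergence

$$\mathrm{KL}=N\tau\log\frac{1+\tau}{1-\tau}\le3N\tau^2\le u/4.$$

The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Chapter 2). So for some $\theta$, the event $\theta\bar a\le0$ has probability at least $\frac14\beta^{1/4}\ge2\beta$. On this event the regret is at least $\tau$. ∎

The next family produces the logarithm. Each engine mix has a quadratic regret profile, and the misspecification flattens that profile everywhere except at its minimum.

**Lemma 4.3 (Paraboloid).** *If $\delta\le1/4$ and $\Lambda=\Lambda(\delta)\ge144$, there is an $s$-hard family with $s=(\sqrt\Lambda-7)\sqrt{d/N}$ and $|A|\le2e^{d\Lambda/2}$.*

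*Proof.* Put $b=\sqrt\Lambda\ge12$ and $\tau=(b-6)\sqrt{d/N}$. Since $\tau\le b\varepsilon$ and $\delta=\varepsilon(e^\Lambda-1)$, we have $\delta/\tau\ge e^\Lambda/(2b)$. In particular, $\tau\le1/b$.

*Step 1 (assets).* Take a maximal subset of $[0,1]^d$ whose pairwise squared Euclidean distances are at least $d\tau/\delta$. The balls of radius $\sqrt{d\tau/\delta}$ around its points cover the cube, and each has volume at most $(2\pi e\tau/\delta)^{d/2}$. The number of points is therefore at least

$$\big(e^\Lambda/(4\pi eb)\big)^{d/2}\ge e^{d(\Lambda-b)/2}.$$

Let $A$ consist of $K=\lceil e^{d(\Lambda-b)/2}\rceil$ of them.

*Step 2 (laws and engines).* For $\theta\in A$, let $Q_\theta$ have independent sign coordinates, with mean $-\tau$ at asset $\theta$ and mean zero elsewhere. Define

$$g_M(a)=\delta\|a\|_2^2/d,\qquad g_i(a)=g_M(a)-2\delta a_i\quad(i\le d).$$

These vectors lie in $[-1,1]^A$. The mix with $q_i=\theta_i/d$ for $i\le d$ has

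$$g_q(a)=\frac\delta d\big(\|a-\theta\|_2^2-\|\theta\|_2^2\big).$$

For $a\ne\theta$, it follows that

$$(\mu_\theta-g_q)(a)-(\mu_\theta-g_q)(\theta)=\tau-\delta\|a-\theta\|_2^2/d\in[-\delta,0].$$

This is (H1) with $a_\theta=\theta$.

*Step 3 (testing).* Let $Q_\circ$ be uniform on signs. The log-likelihood ratio of $\mathbb P_\theta$ to $\mathbb P_\circ$ is the sum of $\log(1-\tau Z_\theta)$ over crash observations. Under $\mathbb P_\theta$, its mean is

$$N\sum_{i\ge1}\frac{\tau^{2i}}{2i(2i-1)}\le\frac N2(\tau^2+\tau^4),$$

and its variance is at most $N\log^2(1-\tau)\le2N\tau^2$. By Chebyshev's inequality, it exceeds

$$H=\frac N2(\tau^2+\tau^4)+2\tau\sqrt N$$

with probability at most $1/2$. Since $N\tau^4\le d$ and $b\ge12$,

$$H\le\frac d2\big((b-6)^2+1+4b\big)\le\frac d2(\Lambda-4b).$$

A portfolio has at most $b$ coordinates above $1/b$. Changing measure on the event that the log-likelihood ratio is at most $H$ gives

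$$\operatorname{avg}_\theta\mathbb P_\theta(\widehat x_\theta>1/b)\le\frac12+\frac{be^H}K\le\frac12+be^{-3b/2}<\frac78.$$

When $\widehat x_\theta\le1/b$, the regret $\tau(1-\widehat x_\theta)$ is at least $(b-7)\sqrt{d/N}$. This proves (H2). ∎

### 4.3. The exact second-order term

**Theorem 4.1 (Additive lower bound).** *Suppose that $d+u\le N$, $0\le\delta\le\bar R/4$, $0<\eta\le1/4$, and*

$$\log n\ge\frac{13N(\varepsilon^2+\delta^2)}{\eta\bar R^2}.\tag{4.4}$$

*Then*

$$\mathfrak R(\delta)\ge\delta+(1-2\eta)\max\{\Phi(\delta)-12\varepsilon,\ \varepsilon/12\}.$$

*Proof.* Take $d'=d$ in Lemma 4.2. One of its two families then has $s\ge\varepsilon/(8\sqrt2)\ge\varepsilon/12$. If $\Lambda(\delta)<144$, then $\Phi(\delta)-12\varepsilon<0$. Otherwise Lemma 4.3 supplies a family with $s\ge\Phi(\delta)-12\varepsilon$.

It remains to check the size condition of Lemma 4.1. All three families have $s\ge1/(8\sqrt N)$, so $\delta/(\eta s)\le4(1+N\delta^2)/\eta$. Hence

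$$\log n_0\le\log8+2u+(4+12N\delta^2)/\eta.$$

Also $d\Lambda(\delta)\le d\delta/\varepsilon\le\delta\sqrt{dN}\le(d+N\delta^2)/2$. All three families therefore have $\log|A|\le d+N\delta^2/4$. Adding the two bounds gives

$$\log(|A|n_0)\le13(d+u+N\delta^2)/\eta\le\log n.\qquad∎$$

A condition like (4.4) is necessary. If $\log n+u$ is much smaller than $N\delta^2/\bar R^2$, then Theorem 3.1 already gives regret below $\delta$ through (3.2).

**Corollary 4.2 (Sharp minimax regret).** *Let $0\le\delta\le\bar R/4$.*

*(i) If $d+u\le N$ and (4.4) holds with $\eta=1/(4\sqrt{1+\Lambda(\delta)})$, then*

$$|\mathfrak R(\delta)-\delta-\Phi(\delta)|\le C\varepsilon.$$

*(ii) Fix $\beta$. Along any sequence of the other parameters with $N\delta^2/(d\bar R^2)\to\infty$ and $N\delta^2/(\bar R^2\log n)\to0$,*

$$\mathfrak R(\delta)=\delta+(1+o(1))\,\bar R\sqrt{\frac d{2N}\log\frac{N\delta^2}{d\bar R^2}}.$$

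*The localized rule attains this expansion without knowing $\delta$.*

*Proof.* For (i), combine Remark 3.1 with Theorem 4.1, noting that $2\eta\Phi(\delta)\le\varepsilon/2$.

For (ii), $\Lambda(\delta)=\frac12\log(N\delta^2/d)+O(1)$ tends to infinity. Thus $\varepsilon$ and the last term of (3.3) are $o(\Phi(\delta))$. The right side of (3.3) increases with $\delta^*$, which gives the upper bound. For the lower bound, $d+u\le N$ holds eventually, and Theorem 4.1 applies with $\eta=13N(\varepsilon^2+\delta^2)/\log n\to0$. ∎

### 4.4. Every number of assets, and the cost of certification

**Theorem 4.3 (Minimax rate).** *For all $n,M\ge2$ and $\delta\ge0$,*

$$c\,\Psi\le\mathfrak R(\delta)\le C\,\Psi,\qquad\Psi=\min\Big\{\bar R,\ \ \delta+\bar R\sqrt{\frac{d+u}N},\ \ \bar R\sqrt{\frac{\log n+u}N}\Big\}.$$

*The localized rule attains the upper bound.*

*Proof.* The upper bound follows from $r_0\le2$, Theorem 3.1, and

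$$\sqrt{\log(1+\Lambda(\delta))/N}\le\Phi(\delta)\le\sqrt{\delta\varepsilon}\le\delta+\varepsilon.$$

For the lower bound, put $\omega=\min\{1,\sqrt{\log n/N}\}$. Lemma 4.2 with $d'=\min\{d,\lfloor\log_2n\rfloor,\lfloor N\rfloor\}$ gives

$$\mathfrak R(\delta)\ge c\min\{\sqrt{d/N},\omega\}\qquad\text{and}\qquad\mathfrak R(\delta)\ge\tfrac14\sqrt{u/N}.$$

Next let all engines be zero. For $i\in[n]$, let $Q_i$ have independent sign coordinates, with mean $-\tau$ at asset $i$ and mean zero elsewhere. Then $\delta^*=\tau$ and the regret is $\tau(1-\widehat x_i)$. If $\tau\le\frac12\sqrt{\log n/N}$, then (4.1) with uniform $Q_\circ$ gives

$$\operatorname{avg}_i\mathbb P_i(\widehat x_i>1/2)\le(e^{N\tau^2}/n)^{1/2}\le n^{-3/8}<7/8.\tag{4.5}$$

Taking $\tau=\min\{\delta,\omega/2\}$ shows that $\mathfrak R(\delta)\ge\frac14\min\{\delta,\omega\}$. The three lower bounds suffice, because

$$\Psi\le\sqrt{u/N}+\min\{\sqrt{d/N},\omega\}+\min\{\delta,\omega\}.\qquad∎$$

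**Proposition 4.1 (Certificates depend on $n$).** *Suppose that $\log n\le4N$. There are a library and a law with $\delta^*=0$ for which the following holds. If a procedure $(\widetilde x,\widetilde\Gamma)$ satisfies $\mathbb P(r_0(\widetilde x)\le\widetilde\Gamma)\ge1-\beta$ under every law obeying Assumption 2.1, then under this law*

$$\mathbb P\Big(\widetilde\Gamma\ge\frac{\bar R}4\sqrt{\frac{\log n}N}\Big)\ge1-\beta-2n^{-3/8}.$$

*Proof.* Use the zero engines and the laws $Q_i$ above, with $\tau=\frac12\sqrt{\log n/N}\le1$. The crash law of $Q_\circ$ has $\delta^*=0$.

Under $\mathbb P_i$, the event $\widetilde\Gamma<\tau/2$ requires either a failed certificate or $\widetilde x_i>1/2$. By (4.5), its average probability is at most $\beta+n^{-3/8}$. Given the crash indicators, the likelihood ratios are independent with mean one under $\mathbb P_\circ$. By (4.2), passing to $\mathbb P_\circ$ adds at most $\frac12n^{-3/8}$. ∎

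## 5. Conclusion

A library of $M$ engines removes the number of assets from the ES regret bound. For sufficiently many assets, the minimax regret is $\delta+\Phi(\delta)$ up to a multiple of $\varepsilon$. A single rule that does not know the discrepancy attains the optimal rate for every $n$, and the optimal second-order constant in the regime of Corollary 4.2. Certification is harder, because a valid certificate must rule out a good asset that every engine has missed.

These are worst-case results for bounded i.i.d. returns, and we report no experiments. The remainder constants are not optimized, so the bounds are not informative with only a few dozen tail observations. It remains open whether the same regret is attainable in time polynomial in $M$, and whether the iterated logarithm in (3.3) is a real cost of adaptation.

## Appendix A. Proofs of auxiliary results

### A.1. Size of a thinning

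We use Milman's ellipsoid theorem in the following form (Milman, 1986; Pisier, 1989, Chapter 7).

*There is an absolute constant $c_0\ge1$ such that every origin-symmetric convex body in $\mathbb R^s$ has an invertible linear image $B$ for which $B$ and its polar $B^\circ$ can each be covered by at most $c_0^s$ Euclidean unit balls.*

*Proof of Lemma 2.3.* Let $s=\dim E\le d$. If $s=0$, then $D\equiv0$ and a thinning has one element. Otherwise identify $E$ with $\mathbb R^s$ so that its unit ball is such a body $B$. The unit ball of $E^*$ is then $B^\circ$.

For $q$ in the thinning, let $a_q=(q-q_0)/\rho\in B$. Let $b_q\in B^\circ$ represent the functional $z\mapsto f_z(x_{q_0})-f_z(x_q)$. By (2.4),

$$D(q,q')=\rho\,\langle a_q-a_{q'},\,b_q-b_{q'}\rangle.$$

Since $\|a+b\|_2^2\ge4\langle a,b\rangle$, distinct elements of the thinning satisfy

$$\|(a_q+b_q)-(a_{q'}+b_{q'})\|_2^2>4\varepsilon/\rho.$$

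The Euclidean balls of radius $r=\sqrt{\varepsilon/\rho}\le1$ around the points $a_q+b_q$ are therefore disjoint. Their centers lie in $B+B^\circ$, so their union is covered by $c_0^{2s}$ balls of radius $3$. Comparing volumes bounds their number by

$$c_0^{2s}(3/r)^s\le(9c_0^4\rho/\varepsilon)^{d/2}.$$

Take $c_1=9c_0^4$. ∎

The change of coordinates is used only in this count. The rule never computes it.

### A.2. The tail pass

*Proof of Lemma 3.1.* Write $L_t(x)=L(x,R_t)\in[-1,1]$. The threshold decreases when $\nu_t\ge1$ and increases when $\nu_t<-1$. Hence $|\nu_t|\le1+\gamma\le2$. Summing the updates bounds the number of exceedances on every sample:

$$S:=\sum_tI_t=N'+\nu_{T'+1}/\gamma\le N'+\sqrt{N'}+1\le3N'.\tag{A.1}$$

*Part (a).* Fix $x=\sum_iw_iy_i$ with $w\in\mathcal W$, and fix $\nu\in[-1,1]$. We have $[L_t(x_t)-\nu_t]_+=I_t(L_t(x_t)-\nu_t)$ and $[L_t(x)-\nu]_+\ge I_t(L_t(x)-\nu)$. Therefore

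$$N'W-\sum_t\big(p\nu+[L_t(x)-\nu]_+\big)\le\underbrace{\sum_tI_t\langle w_t-w,\ell_t\rangle}_{A_1}+\underbrace{\sum_t(p-I_t)(\nu_t-\nu)}_{A_2}.\tag{A.2}$$

The threshold update gives

$$(p-I_t)(\nu_t-\nu)=\frac{(\nu_t-\nu)^2-(\nu_{t+1}-\nu)^2}{2\gamma}+\frac\gamma2(I_t-p)^2.$$

Since $\sum_t(I_t-p)^2\le S+pN'\le4N'$, it follows that $A_2\le\frac52\sqrt{N'}$.

If $K=1$, then $A_1=0$. Suppose $K\ge2$. The function $\psi$ takes values in $[0,\log K]$ and is $1$-strongly convex in $\ell_1$, by Pinsker's inequality. By the duality between strong convexity and smoothness (Shalev-Shwartz, 2012), the conjugate $\psi^*(z)=\max_{w\in\mathcal W}\{\langle z,w\rangle-\psi(w)\}$ satisfies

$$\psi^*(z+z')\le\psi^*(z)+\langle\nabla\psi^*(z),z'\rangle+\tfrac12\|z'\|_\infty^2.$$

Apply this at $z_t=-\kappa\sum_{s<t}I_s\ell_s$, where $\nabla\psi^*(z_t)=w_t$. Since $\psi^*(0)\le0$,

$$\langle z_{T'+1},w\rangle-\log K\le\psi^*(z_{T'+1})\le-\kappa\sum_tI_t\langle w_t,\ell_t\rangle+\kappa^2S/2.$$

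Using $S\le(1+\sqrt{N'})^2$, we obtain

$$A_1\le\frac{\log K}\kappa+\frac{\kappa S}2\le\sqrt{2\log K}\,(1+\sqrt{N'}).$$

Also $A_1\le2S\le2N'+4\sqrt{N'}$. Use the first bound when $\log K\le2N'$ and the second otherwise. In both cases,

$$A_1\le\sqrt{2N'\log K}+4\sqrt{N'}.$$

In (A.2), choose $x$ to minimize $\widehat f'$ on $\mathcal Y$ and $\nu$ to be its empirical $(1-p)$-quantile. Dividing by $N'$ proves (a).

*Part (b).* If $v>N'$, the claim follows from $f_0\le1$ and $W\ge-2$. Suppose $v\le N'$.

Let $Y_t=[L_t(x_t)-\nu_t]_+\in[0,3I_t]$, and let $m_t$ be its conditional mean given the earlier returns. Convexity and (2.1) give

$$N'f_0(\bar x)\le\sum_t(p\nu_t+m_t)=N'W+\sum_t(m_t-Y_t).$$

For $s>0$ and $y\in[0,1]$, convexity gives $e^{-sy}\le1-(1-e^{-s})y$. Hence

$$\exp\Big(\tfrac13\sum_{i\le t}\big[(1-e^{-s})m_i-sY_i\big]\Big)$$

is a supermartingale starting at one. Apply Markov's inequality and use $s/(1-e^{-s})\le1+s$. With probability at least $1-e^{-v}$,

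$$\sum_t(m_t-Y_t)\le s\sum_tY_t+3v(1+1/s).$$

By (A.1), $\sum_tY_t\le9N'$. With $s=\sqrt{v/(3N')}$, the right side is at most $6\sqrt{3N'v}+3v\le14\sqrt{N'v}$.

*Part (c).* The claim is trivial if $v>N'$, so suppose $v\le N'$. Let $\nu\in[-1,1]$ be a $(1-p)$-quantile of $L(x,R)$. The variables $Y_t'=[L_t(x)-\nu]_+$ are i.i.d., lie in $[0,2]$, and have second moment at most $4p$. By Bernstein's inequality, with probability at least $1-e^{-v}$,

$$N'\big(\widehat f'(x)-f_0(x)\big)\le\sum_t(Y'_t-\mathbb EY'_t)\le\sqrt{8N'v}+\tfrac23v\le4\sqrt{N'v}.\qquad∎$$
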